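# Counting the Local Solutions of the S-Portfolio Problem under Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S-portfolio of DeMiguel and Nogales minimizes a robust estimate of risk and is computed from a single nonconvex program. We ask how many local solutions that program has. We consider Tukey's biweight loss, no shortselling constraints, and $T$ independent returns on $N$ assets with $T/N\to\infty$. Returns follow a normal variance mixture with regularly varying tails of index $\nu>2$, such as the multivariate Student distribution. The answer depends on one explicit number $\Lambda$, which for Student returns is asymptotically a constant times $N^{(\nu+1)/2}T^{-(\nu-1)/2}$. If $\Lambda$ has a finite limit, the number of local solutions converges in law to $2^B$, where $B$ is Poisson with that mean. If $\Lambda\to\infty$, the number is $2^{(1+o_P(1))\Lambda}$. In the second case, some local solutions differ by much more than the change that the influence function attributes to a typical new observation.

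*Key words:* portfolio choice, S-estimators, heavy tails, local minima, Kac–Rice formula.

## 1. Introduction

An investor who fears extreme returns may wish to limit the effect of any one date on her portfolio. DeMiguel and Nogales (2009) propose that she minimize an S-estimator of portfolio risk. Estimation and optimization then merge into one nonlinear program, which they solve with a local optimization code. The loss function is bounded, so the program is not convex. If it has several local solutions, the recommended weights can depend on the solver's starting point as well as on the data.

We count the local solutions when returns are heavy tailed, the case for which the policy was designed. Our model is a normal variance mixture with regularly varying tails of index above two. We use the biweight loss, allow shortselling, and let the window length $T$ be large relative to the number of assets $N$. The population problem then has exactly one local solution. In the sample, however, a very volatile date can be *ambiguous*: fitting it and discounting it are both locally optimal.

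Our first contribution is the limit law when ambiguous dates are rare. Each one doubles the number of local solutions, and there is no other source of multiplicity.

Our second and main contribution is the exact exponential growth rate of the number of local solutions when ambiguous dates are plentiful. The result holds in probability, however slowly $T/N$ diverges.

Our third contribution is to bound the distances between local solutions, which show an instability that the influence function of a typical return does not reveal.

The S-portfolio is a reparametrized regression S-estimator (Rousseeuw and Yohai 1984), so the closest work concerns nonconvex regression. Mei et al. (2018) prove uniqueness of the local minimum in a fixed ball for sub-Gaussian covariates and $T\ge CN\log N$. Montanari and Saeed (2026) treat Tukey's loss with Gaussian covariates. They show, under regularity conditions, that the expected number of local minima is subexponential once $T/N$ exceeds a constant. In our model no such constant exists.

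Other counts in high dimension mostly concern expectations (Maillard et al. 2020, 2026, Asgari et al. 2025). Maillard et al. (2020) also compute typical counts, by the nonrigorous replica method, and Wang et al. (2026) prove lower bounds for a nonsmooth empirical risk. We know of no published matching upper and lower bounds on an exponentially large typical count in robust regression. The closest relative of our limit law is due to Reeds (1985), who showed that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson. There each extreme observation adds a solution, whereas here it doubles their number.

Section 2 describes the model and the mechanism. Section 3 counts the local solutions, Section 4 studies their weights, and Section 5 concludes. Appendix A contains the proofs.

## 2. On the ambiguity created by a volatile date

### 2.1. The S-portfolio problem

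Fix $c>0$ and $0<K<c^2/6$. Tukey's biweight is $\rho(r)=\frac{c^2}{6}\{1-(1-r^2/c^2)_+^3\}$, and we write $\psi=\rho'$. The S-portfolio solves

$$\min_{w,\,m,\,s>0}\ s\quad\text{s.t.}\quad \frac1T\sum_{t=1}^T\rho\Big(\frac{w^\top r_t-m}{s}\Big)=K,\qquad w^\top\mathbf 1=1. \tag{1}$$

Let $\mathcal N$ be the number of local minimizers of (1) in the whole feasible set.

### 2.2. The return distribution

**Assumption 1.** The returns are $r_t=\mu+\lambda_t\Sigma^{1/2}g_t$, with $N\ge2$, $\Sigma$ positive definite and $g_t$ standard normal. All $g_t$ and $\lambda_t$ are independent. The volatilities $\lambda_t>0$ share a law that does not depend on $N$ or $T$, and $P(\lambda>x)$ is regularly varying with index $-\nu$, where $\nu>2$.

Let $\xi$ be an independent standard normal variable. Moving a constant from $\lambda$ into $\Sigma$, we normalize so that $E\rho(\lambda\xi)=K$. Define

$$a=E[\lambda\xi\,\psi(\lambda\xi)]>0,\qquad \ell=\sqrt{aT/N}.$$

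Let $w^*=\Sigma^{-1}\mathbf 1/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$ be the true minimum-variance portfolio, and put $\sigma^2=w^{*\top}\Sigma w^*$.

### 2.3. A simple example

Suppose one date has volatility $\gamma\ell$, and write its standardized portfolio residual as $\gamma p$. Let $h$ be the value of $p$ when that date is rejected. Heuristically, moving $p$ away from $h$ raises the total loss on the other dates by $(p-h)^2/2$. This suggests the one-date objective and its stationarity equation:

$$\Phi_\gamma(p;h)=\tfrac12(p-h)^2+\rho(\gamma p),\qquad \chi_\gamma(p):=p+\gamma\psi(\gamma p)=h.$$

The latter is the leave-one-out equation of El Karoui et al. (2013), applied to a nonconvex loss.

On $[-c,c]$ we have $\psi'(r)=(1-r^2/c^2)(1-5r^2/c^2)$, whose range is $[-4/5,1]$. The odd function $\chi_\gamma$ is therefore increasing if $\gamma^2\le5/4$. Otherwise, on the positive axis, it is positive, decreases on one interval $(p_-,p_+)$, and increases elsewhere. Hence $\Phi_\gamma(\cdot;h)$ has two local minima exactly when $(\gamma,h)$ lies in the open set

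$$\mathcal A=\{(\gamma,h):\gamma^2>5/4,\ \chi_\gamma(p_+)<|h|<\chi_\gamma(p_-)\}.$$

Writing $x_-=\max(-x,0)$ for the negative part, the section of $\mathcal A$ at $\gamma$ has length

$$\gamma^{-1}\int(1+\gamma^2\psi'(r))_-\,dr\le 2c\gamma. \tag{2}$$

The same kind of bistability appears in Labusch's (1969) criterion for pinning by strong defects.

## 3. The number of local solutions

Define

$$\Lambda=J\,\frac{T\,P(\lambda>\ell)}{\ell},\qquad J=\frac{2\nu}{\sqrt{2\pi}\,(\nu^2-1)}\int_{-c}^{c}\big(\psi'(r)_-\big)^{(\nu+1)/2}dr.$$

The following theorem is our main result.

**Theorem 1.** *Let Assumption 1 hold and let $T/N\to\infty$.*

1. *If $\Lambda\to\Lambda_0\in[0,\infty)$, then $\mathcal N$ converges in law to $2^B$, where $B$ is Poisson with mean $\Lambda_0$.*
2. *If $\Lambda\to\infty$, then $(\log_2\mathcal N)/\Lambda\to1$ in probability.*

**Remark 1.** Neither $\mu$ nor $\Sigma$ enters the count. For Student returns with $\nu$ degrees of freedom, $\Lambda$ is asymptotically a constant times $N(N/T)^{(\nu-1)/2}$. With $\nu=3$, for instance, $\log\mathcal N$ is of order $N^2/T$ whenever $N\ll T\ll N^2$.

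The theorem also gives information when $T$ is a large fixed multiple of $N$. In that case $\Lambda$ is of order $N$.

**Corollary 1.** *Under Assumption 1, for every $\epsilon>0$ there is $\kappa_0>0$ such that, if $N\to\infty$ and $N/T\to\kappa\in(0,\kappa_0)$, then*

$$\limsup P\big(|(\log_2\mathcal N)/\Lambda-1|>\epsilon\big)\le\epsilon.$$

**Remark 2.** The example in Section 2.3 does not by itself give the theorem, because volatile dates interact, and a change at one can destroy a local minimum at another. For the lower bound, we add discontinuous penalties that steer the global minimizer toward any prescribed pattern of fitted dates while leaving it a local solution of (1). For the upper bound, a plain first moment is unsuitable, since $E2^B=e^{\Lambda}$ when $B$ is Poisson with mean $\Lambda$. We instead weight each local solution by a factor $1/2$ for every date that it leaves ambiguous.

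## 4. Analysis of the spread of portfolio weights

Let $\mathcal D$ be the supremum of $\{(w-\tilde w)^\top\Sigma(w-\tilde w)\}^{1/2}/\sigma$ over pairs of local solutions.

**Proposition 1.** *Let Assumption 1 hold and let $T/N\to\infty$. Then $\mathcal D=o_P(\sqrt{N/T})$. If also $\Lambda\to\infty$, there is a constant $c_1>0$ such that $P(\mathcal D\ge c_1\sqrt{\Lambda/T})\to1$.*

**Remark 3.** The local solutions agree on the usual scale $\sqrt{N/T}$ of estimation error, but not on the scale of rebalancing. The influence function attributes a change of order $\sqrt N/T$ to a typical new return. When $\Lambda\to\infty$, a switch between local solutions on the same data can exceed this by a factor of order $\sqrt{\Lambda T/N}$.

**Remark 4.** Proposition 2 in the manuscript of DeMiguel and Nogales states that the influence function of the S-portfolio weights is bounded. This is not correct. The right-hand side of their system (34) contains $\psi(\hat z)\hat r$, which is unbounded as $\hat r$ moves along a hyperplane on which $\psi(\hat z)$ is a nonzero constant. The corresponding fact for regression S-estimators is classical (Maronna et al. 2006). Ambiguous dates are returns of just this kind: large for the individual assets but comparatively small for the portfolio.

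## 5. Conclusion

Under Assumption 1 and $T/N\to\infty$, each ambiguous date contributes one binary choice to the S-portfolio problem, and these choices determine the number of local solutions to leading exponential order. Our results do not cover shortselling constraints or tail indices $\nu\le2$, and they give the growth rate at a fixed ratio $N/T$ only approximately. How often a rolling S-portfolio switches between local solutions remains open.

## Appendix A: Proofs

### A.1. Notation

Choose an $N\times(N-1)$ matrix $V$ with $\mathbf 1^\top V=0$ and $V^\top\Sigma V=I$. Parametrize $(w,m,s)$ by $\theta=(\tau,b)$, where $b=(b',b_N)\in\mathbb R^N$, through

$$s=\sigma/\tau,\qquad w=w^*-sVb',\qquad m=w^\top\mu+sb_N.$$

The standardized residual is $\tau y_t-x_t^\top b$. Here $y_t=\lambda_t\xi_t$ and $x_t=(\lambda_tz_t,1)$, with $(\xi_t,z_t)$ standard normal in $\mathbb R^N$. Problem (1) becomes

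$$\max\ \tau>0\quad\text{s.t.}\quad F(\theta):=\sum_t\rho(\tau y_t-x_t^\top b)=KT.$$

Call a feasible point *stationary* if $\nabla_bF=0$. Every local solution is stationary, by the implicit function theorem.

Let $\gamma_t=\lambda_t/\ell$. The *volatile* dates form $H=\{t:\gamma_t>1\}$, and the others are *calm*. Let $F_0$ be the calm part of $F$, and let $\mathcal F$ be the σ-field generated by all volatilities and all calm data.

Put $\Delta=\sqrt{aT}\,b$, and let $\nabla$ without a subscript denote the gradient in $\Delta$. Define $u_t=x_t/(\lambda_t\sqrt N)$, $q_t=\ell\xi_t$ and $f_t(x)=\rho(\gamma_tx)$. Let $U$ and $q$ collect the rows $u_t^\top$ and the entries $q_t$ for $t\in H$. Then

$$F=F_0+\sum_{t\in H}f_t(p_t),\qquad p=\tau q-U\Delta.$$

Write $d(p)=(f_t'(p_t))_{t\in H}$ and $\chi(p)=p+d(p)$, and abbreviate $\chi_{\gamma_t},\Phi_{\gamma_t}$ to $\chi_t,\Phi_t$. Finally, let

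$$G=\sum_{t\in H}\gamma_t^2,\qquad\Gamma=G/\ell.$$

Then $|H|\le G$ and $|d(p)|^2\le CG$. Karamata's theorem gives $EG\sim\frac{\nu}{\nu-2}TP(\lambda>\ell)$, so $E\Gamma=O(\Lambda)$.

Matrices carry the operator norm. The symbol $o(x)$ denotes a quantity whose norm is at most $x$ times a deterministic null sequence, uniformly over dates, points and choices. The sequence may depend on parameters that are held fixed. If $H$ is empty, $\mathbb R^H$ is a point and empty products equal one.

### A.2. The calm dates

Let $a_0=E\psi'(\lambda\xi)=E[\xi\psi(\lambda\xi)/\lambda]>0$ and $M_*=\operatorname{diag}(I_{N-1},a_0/a)$.

**Lemma 1.** *There are $\eta\to0$ with $N/T=o(\eta^4)$, and events $\mathcal E\subset\mathcal E_0$ of probability tending to one, with $\mathcal E_0$ determined by $(\mathcal F,U)$, such that the following hold for $D=\{|\tau-1|\le\eta,\ |b|\le\eta\}$. On $\mathcal E_0$:*

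*(a) $G=o(N)$, $UU^\top=I+o(1)$, and the last column of $U$ is $o(1)$.*

*(b) On $D$, $\partial_\tau F_0=(1+o(1))aT$, while $\nabla F_0$ and $\partial_\tau\nabla F_0$ are $o(\sqrt T)$. Every $M$ in the convex hull of $\{\nabla^2F_0(\theta):\theta\in D\}$ satisfies $I/C\preceq M\preceq CI$ and $MU^\top=U^\top+o(1)$.*

*(c) For every $p\in\mathbb R^H$, the system*

$$\nabla F_0(\theta)=U^\top d(p),\qquad F_0(\theta)+\sum_{t\in H}f_t(p_t)=KT \tag{3}$$

*has exactly one solution $\theta(p)$ in $D$, and it is a $C^1$ function of $p$.*

*On $\mathcal E$, in addition:*

*(d) $|q|=o(\sqrt T)$, and every stationary point is $(1,0)+o(\eta)$. Some feasible point of $D$ has $b=0$, and every feasible point of $D$ satisfies $\tau=1-\frac12b^\top M_*b+o(\eta^2)$.*

*Proof.* We use three standard facts (Vershynin 2018).

- A class of sets of VC dimension $O(N)$ obeys the uniform law of large numbers when $N/T\to0$.
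- A $k\times n$ standard normal matrix $A$ with $k\le n$ satisfies $\|AA^\top/n-I\|=O_P(\sqrt{k/n})$.
- By Bernstein's inequality and a net, $\|\sum\alpha_t(g_tg_t^\top-I)\|=O_P(\sqrt N|\alpha|_2+N|\alpha|_\infty)$.

*Dates outside the bulk.* Since $E\lambda^2<\infty$, we can choose $\epsilon_T\to0$ with $\epsilon_T\ell\to\infty$ and $\ell^2P(\lambda>\epsilon_T\ell)\to0$. The *bulk* consists of the dates with $\gamma_t\le\epsilon_T$. There are $o_P(N)$ other dates, and over them $\sum\lambda_t^2$ and $\sum y_t^2$ are $o_P(T)$. In particular, $G=o_P(N)$.

The matrix $U_1$ formed by their rows $u_t^\top$ has $U_1U_1^\top=I+o_P(1)$, and its last column is $o_P(1)$. This gives (a). By the Cauchy–Schwarz inequality, these dates contribute $o_P(T)$ to $F$ and $\nabla_\theta F$, uniformly in $\theta$. The calm ones among them contribute $o_P(T)$ to $\partial_\tau\nabla_bF$. Also $E[|q|^2\mid\mathcal F]\le\ell^2G=o_P(T)$.

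*Uniform laws.* Let $X_t=(y_t,-x_t)$ and $\bar F(\theta)=E\rho(\theta^\top X)$. We claim that the bulk part of $F/T$ and its first two derivatives in $\theta$ differ from those of $\bar F$ by $o_P(1)$, uniformly in $\theta$.

Let $[\cdot]_R$ denote clipping at $\pm R$, where $R\ge1$, and let $v$ range over unit vectors. For $j=0,1,2$, the function $\rho^{(j)}(\theta^\top X)[v^\top X]_R^j$ is a uniform limit of finite combinations of indicators of rectangles in $(\theta^\top X,v^\top X)$. These sets have VC dimension $O(N)$, so the uniform law holds for the clipped functions.

The clipping error is at most $C\{(v^\top X)^2-[v^\top X]_R^2\}$. The third fact, together with $|\sum_{\rm bulk}\lambda_tg_t|=O_P(\sqrt{NT})$, gives $T^{-1}\sum_{\rm bulk}X_tX_t^\top=EXX^\top+o_P(1)$. The average of the error bound is therefore its expectation plus $o_P(1)$, uniformly in $v$. That expectation vanishes uniformly as $R\to\infty$, because $|v^\top X|$ is stochastically dominated by $\lambda|\xi|+1$. This proves the claim.

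*The population problem.* We have $\bar F=E\rho(\lambda\varsigma\xi-b_N)$, where $\varsigma^2=\tau^2+|b'|^2$. This tends to $c^2/6>K$ as $|\theta|\to\infty$, so with probability tending to one all feasible points lie in a fixed ball.

If $\varsigma>0$, then $\partial\bar F/\partial b_N$ has the strict sign of $b_N$, by strict unimodality of the normal density. If $\varsigma=0$ and $\bar F=K$, that derivative is nonzero. Hence $\bar F=K$ and $\nabla_b\bar F=0$ force $b_N=0$, then $\varsigma=1$, and then $b'=0$, because $\nabla_{b'}\bar F=ab'$ there. By compactness in the three scalars $(\tau,|b'|,b_N)$, all stationary points are $(1,0)+o_P(1)$.

At $(1,0)$ we have $\partial_\tau\bar F=a$ and $\nabla_b^2\bar F=aM_*$, and $\nabla_b\bar F(\tau,0)=0$ for all $\tau$. The Hessian of $\bar F$ is continuous uniformly in $N$, by dominated convergence. Choose $\eta\to0$ so slowly that $\sqrt{N/T}$ and all the $o_P(1)$ errors above are $o(\eta^2)$ with probability tending to one. On $D$,

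$$F/T=K+a(\tau-1)+\tfrac a2b^\top M_*b+O((\tau-1)^2)+o(\eta^2),$$

which gives (d). The first sentence of (b) also follows.

*The Hessian.* Let $U_2$ consist of the calm rows of $U_1$. Then $M=M_*+o(1)+U_2^\top\Theta U_2$, where $\Theta$ is diagonal with entries in $[-4/5,1]$. Thus

$$M\succeq\operatorname{diag}(I/5,\,a_0/a)-o(1)I.$$

Since $U_2U^\top=o(1)$ and $M_*U^\top=U^\top+o(1)$, the rest of (b) follows.

*The system (3).* For $|\tau-1|\le\eta$, the function $b\mapsto F_0-d(p)^\top U\Delta$ is strongly convex on $|b|\le\eta$, with modulus of order $T$. Its gradient at zero is $o(\eta^2T)$. It therefore has a unique critical point $b_\tau=o(\eta^2)$, and (b) gives $db_\tau/d\tau=o(1)$. Along this curve, the left side of the second equation has slope $(1+o(1))aT$ and equals $KT+o(\eta^2T)$ at $\tau=1$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. ∎

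### A.3. Decoupling the volatile dates

Whenever (3) does not have exactly one solution in $D$, set $\theta(p)=(1,0)$. With this convention, $\theta(p)$ depends only on $\mathcal F$ and on the rows $u_t$ with $d_t(p)\ne0$.

Let $\theta^0=\theta(c\mathbf 1)$ be the fit with all volatile dates rejected. It is $\mathcal F$-measurable. Define

$$\zeta=\tau^0q-U\Delta^0,\qquad Q(p)=\frac{p+U\Delta(p)}{\tau(p)},\qquad Z(p)=\tau^0Q(p)-U\Delta^0.$$

On $\mathcal E$, stationary points correspond one to one to solutions of $Q(p)=q$, that is, of $Z(p)=\zeta$.

**Lemma 2.** *On $\mathcal E_0$ we have $G/\sqrt T=o(\sqrt\Gamma)$, and for all $p,p'$:*

*(a) $|\tau(p)-\tau(p')|\le CG/T$ and $\Delta(p)-\Delta(p')=U^\top\delta d+o(|\delta d|+\sqrt\Gamma)$, where $\delta d=d(p)-d(p')$.*

*If $|Q(p)|\le\sqrt T$, then also:*

*(b) $Z(p)=p+U(\Delta(p)-\Delta^0)+o(\sqrt\Gamma)=\chi(p)+o(|d(p)|+\sqrt\Gamma)$.*

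*(c) $|\det Z'(p)|\le e^{o(1+\Gamma)}\prod_{t\in H}\big(|\chi_t'(p_t)|+o(1)|f_t''(p_t)|\big)$.*

*Proof.* First, $G^2/T\le\Gamma\ell N/T=a\Gamma/\ell=o(\Gamma)$.

Subtract the two copies of (3). The first equation gives $M\,\delta\Delta+v\,\delta\tau=U^\top\delta d$, with $M$ as in Lemma 1(b) and $v=o(\sqrt T)$. Hence $|\delta\Delta|$, and also $|\nabla F_0|$ on the segment joining the two solutions, are at most $C(\sqrt G+\sqrt T|\delta\tau|)$. The second equation then gives $T|\delta\tau|\le CG+CT|\delta\tau|^2$. Since $|\delta\tau|\le2\eta$, we obtain $|\delta\tau|\le CG/T$. Now (a) follows from $M^{-1}U^\top=U^\top+o(1)$.

Part (b) follows from (a) and the identity

$$Z(p)=p+U(\Delta(p)-\Delta^0)+(\tau^0-\tau(p))Q(p).$$

For (c), evaluate $A=\partial_\tau F_0$, $v=\partial_\tau\nabla F_0$ and $M=\nabla^2F_0$ at $\theta(p)$. Differentiating (3) in a direction $\dot p$ gives

$$M\dot\Delta+v\dot\tau=U^\top\operatorname{diag}(f'')\dot p,\qquad A\dot\tau=-d^\top(\dot p+U\dot\Delta).$$

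Also $\tau\dot Q=\dot p+U\dot\Delta-Q\dot\tau$. Eliminating $\dot\tau$ and $\dot\Delta$ yields

$$\det Z'=\Big(\frac{\tau^0}{\tau}\Big)^{|H|}\,\frac{1+d^\top Q/A}{1-d^\top UM^{-1}v/A}\,\det\big(I+UM^{-1}U^\top\operatorname{diag}(f'')\big).$$

The first factor is $e^{O(G^2/T)}$ and the second is $1+o(1)$. Since $UM^{-1}U^\top=I+o(1)$, Hadamard's inequality applied to the columns bounds the third. ∎

The next lemma changes one volatile residual while holding the others fixed.

**Lemma 3.** *Fix $R>0$. On $\mathcal E$, let $\theta$ be feasible and within $\eta/2$ of $(1,0)$, with residual vector $p$, and let $t\in H$. There are a number $h_t$ and a continuous feasible path $\theta^x\in D$, defined for $|x-p_t|\le R$, with $\theta^{p_t}=\theta$. The residual vector of $\theta^x$ is $p$ with $p_t$ replaced by $x$, and*

$$aT(\tau-\tau^x)=(1+o(1))\big[\Phi_t(x;h_t)-\Phi_t(p_t;h_t)+o(1)(x-p_t)^2\big]. \tag{4}$$

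*In particular, at a local solution $h_t=\chi_t(p_t)$ and $\chi_t'(p_t)\ge-o(1)$.*

*Proof.* Let $U^+=U^\top(UU^\top)^{-1}$, let $v$ be its column $t$, and put $h_t=p_t+v^\top\nabla F_0(\theta)$. Replace $\Delta$ by $\Delta-(x-p_t)v$. This changes no entry of $p$ except $p_t$. Because $v^\top Mv=1+o(1)$, it changes $F$ by the bracket in (4), which is $O(\sqrt T)$.

Next move $(\tau,\Delta)$ along $(1,U^+q)$. In this direction $p$ is constant and $F$ has slope $(1+o(1))aT$. A unique step of size $O(T^{-1/2})=o(\eta)$ restores feasibility, and (4) follows. The last assertion is the first- and second-order condition at $x=p_t$. ∎

### A.4. Counting the ambiguous dates

On $(1,\infty)\times\mathbb R$, define

$$\Pi(d\gamma,dh)=\frac{\nu}{\sqrt{2\pi}\,J}\,\gamma^{-\nu-1}\,d\gamma\,dh.$$

For $0\le u\le1$ we have $\int_1^\infty\gamma^{-\nu-2}(u\gamma^2-1)_+\,d\gamma=2u^{(\nu+1)/2}/(\nu^2-1)$. With (2), this gives $\Pi(\mathcal A)=1$. For a set $S$, let $n(S)=\#\{t\in H:(\gamma_t,\zeta_t)\in S\}$.

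**Lemma 4.** *Let $S$ be a fixed Borel set that is bounded in $h$ and has $\Pi$-null boundary. Then $En(S)=(\Pi(S)+o(1))\Lambda$. If $\Lambda\to\Lambda_0<\infty$, then $n(S)$ is asymptotically Poisson with mean $\Pi(S)\Lambda_0$. If $\Lambda\to\infty$, then $n(S)/\Lambda\to\Pi(S)$ in probability.*

*Proof.* We have $\zeta_t=\ell(\tau^0\xi_t-z_t^\top b^{0\prime})-b_N^0/\gamma_t$. Given $\mathcal F$, these are independent normal variables with mean $o(1)$ and variance $(1+o(1))\ell^2$. Their densities $\varphi_t$ are at most $C/\ell$, and on bounded sets they equal $(1+o(1))/(\sqrt{2\pi}\,\ell)$.

Thus $n(S)$ is conditionally a sum of independent Bernoulli variables, with success probabilities $(1+o(1))|S_{\gamma_t}|/(\sqrt{2\pi}\,\ell)$. Here $|S_\gamma|$ is the length of the section of $S$ at $\gamma$. By regular variation, the law of $\gamma_t$ given $\gamma_t>1$ converges to the law with density $\nu\gamma^{-\nu-1}$. Hence $\sum_H|S_{\gamma_t}|/(\sqrt{2\pi}\,\ell)$ has mean $(\Pi(S)+o(1))\Lambda$ and variance $O(\Lambda/\ell)$. The Poisson approximation and Chebyshev's inequality finish the proof. ∎

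### A.5. The lower bound

Fix a finite union $S\subset\mathcal A$ of compact rectangles with $\Pi(S)>0$, and work on $\mathcal E$. Let $\mathcal S$ be the set of dates counted by $n(S)$. For $t\in\mathcal S$ with $\zeta_t>0$, call $(-\infty,p_-]$ and $[p_+,\infty)$ the two *wells*. If $\zeta_t<0$, use their mirror images. Choose one well $W_t$ for each $t\in\mathcal S$. We construct a local solution that respects almost all of these choices.

*The penalties.* Consider the case $\zeta_t>0$ and $W_t=(-\infty,p_-]$, and put $\bar h=\chi_t(p_-)$. For $h\in[\chi_t(p_+),\bar h]$, let $p^1(h)\le p_-$ and $p^2(h)\ge p_+$ solve $\chi_t=h$. Put

$$g(h)=\Phi_t(p^1(h);h)-\Phi_t(p^2(h);h).$$

Then $g'=p^2-p^1>0$. Also $g(\bar h)>0$, because $\Phi_t(\cdot;\bar h)$ decreases on $[p_-,p^2(\bar h)]$.

Let $P_t$ be the midpoint of $\max\{g(\zeta_t),0\}$ and $g(\bar h)$. By compactness of $S$, the $P_t$ are bounded and there is a fixed $\epsilon_0>0$ with two properties:

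- $P_t\le g(\bar h)-\epsilon_0$.
- If $|h-\zeta_t|\le\epsilon_0$, then $(\gamma_t,h)\in\mathcal A$ and $g(h)\le P_t-\epsilon_0$.

For the other well, exchange left and right throughout, taking $\bar h=\chi_t(p_+)$ and replacing $g$ by $-g$. For $\zeta_t<0$, reflect.

Now minimize the lower semicontinuous function

$$\Psi(\theta)=-aT\tau+\sum_{t\in\mathcal S}P_t\,1\{p_t\notin W_t\}$$

over the feasible points of $D$. The total penalty is $O(|H|)=o(\eta^2T)$. By Lemma 1(d), a minimizer $\theta$ is $(1,0)+o(\eta)$, so Lemma 3 applies to it.

*Step 1: $\theta$ is a local solution of (1).* Suppose $p_t$ is the endpoint $p_-$ of $W_t$. Small moves to the left incur no penalty, so (4) gives $h_t\ge\bar h$. Consequently,

$$\Phi_t(p_-;h_t)-\Phi_t(p^2(\bar h);h_t)\ge g(\bar h).$$

Moving $p_t$ to $p^2(\bar h)$ then changes $\Psi$ by at most $-g(\bar h)+P_t+o(1)<0$, a contradiction. No $p_t$ is therefore at an endpoint. The penalty is constant near $\theta$, so $\theta$ locally maximizes $\tau$.

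*Step 2: the error $\varepsilon=\chi(p)-\zeta$ is small.* For $t\in\mathcal S$, $|d_t|$ is bounded because $\gamma_t$ is. For any other $t\in H$, the move to $p_t+\operatorname{sign}(d_t)$ leaves the penalty unchanged. The bracket in (4) must then be nonnegative, which gives $|d_t|\le1+c^2/6$.

If $d_t\ne0$, then $|p_t|\le c$, and so $|\chi_t(p_t)|\le C_1$ for a constant $C_1$. With $S_1=\{|h|\le C_1+1\}$, it follows that

$$|d|^2\le C\,\#\{t:d_t\ne0\}\le C\big(n(S_1)+|\varepsilon|^2\big).$$

Lemma 2(b) gives $|\varepsilon|^2=o(|d|^2+\Gamma)$. Combining the two bounds,

$$|\varepsilon|^2=o\big(n(S_1)+\Gamma\big)=o_P(\Lambda), \tag{5}$$

uniformly over all choices of wells.

*Step 3: most choices are respected.* Suppose $t\in\mathcal S$, $|\varepsilon_t|\le\epsilon_0$ and $p_t\notin W_t$. Since $\chi_t(p_t)=h_t$, the point $p_t$ is either $p^2(h_t)$ or the local maximum of $\Phi_t(\cdot;h_t)$. In both cases $\Phi_t(p_t;h_t)\ge\Phi_t(p^2(h_t);h_t)$. Moving $p_t$ to $p^1(h_t)$ changes $\Psi$ by at most $g(h_t)-P_t+o(1)<0$, a contradiction.

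By (5), at most $k$ choices are violated, where the integer $k=o_P(\Lambda)$ does not depend on the choices. The two wells of a date are disjoint, so one local solution can arise from at most $\sum_{j\le k}\binom{n(S)}{j}$ sets of choices. Therefore

$$\mathcal N\ \ge\ 2^{n(S)}\Big/\sum_{j\le k}\binom{n(S)}{j}. \tag{6}$$

### A.6. The upper bound

Fix $L>2$ and $\epsilon>0$. Let $\mathcal A_L=\mathcal A\cap\{\gamma\le L\}$, and let $S^+$ be its enlargement by $\epsilon$ in the $h$ direction. Then $\Pi(S^+)\le1+C\epsilon$.

Shrink $\mathcal E$ so that $|q|^2\le\omega\ell^2G$ on it, where $\omega\to\infty$. By Markov's inequality its probability still tends to one. Take $\omega$ to grow so slowly that $\omega\ell^2G\le T$ on $\mathcal E_0$, and that $\sqrt\omega$ times the null sequence in Lemma 2(b) tends to zero. We prove

$$E\big[\mathcal N\,2^{-n(S^+)}1_{\mathcal E}\mid\mathcal F\big]\le\exp\{C\Gamma/L+o(1+\Gamma)\}, \tag{7}$$

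with $C$ independent of $L$ and $\epsilon$.

*Step 1: a weight for each solution.* For $p\in\mathbb R^H$, let

$$R=R(p)=\{t:(\gamma_t,\chi_t(p_t))\in\mathcal A_L\}.$$

Let $p^R$ be $p$ with the entries in $R$ replaced by $c$, and put $Y(p)=U_R(\Delta(p^R)-\Delta^0)$. The vector $d(p)-d(p^R)$ is supported on $R$ and has bounded entries. At a stationary point, Lemma 2 therefore gives

$$\zeta_R-\chi(p)_R=Y(p)+o\big(\sqrt{|R|}+\sqrt\Gamma\big).$$

Each date of $R$ is either counted by $n(S^+)$ or has $|\zeta_t-\chi_t(p_t)|\ge\epsilon$. Hence $|R|\le n(S^+)+2|Y|^2/\epsilon^2+o(|R|+\Gamma)$, and so

$$2^{-n(S^+)}\le e^{o(\Gamma)}\big(\tfrac12+o(1)\big)^{|R|}e^{2|Y(p)|^2/\epsilon^2}. \tag{8}$$

*Step 2: the area formula.* Given $(\mathcal F,U)$, the $\zeta_t$ are independent normal variables with means $-u_t^\top\Delta^0$ and variance $(\tau^0\ell)^2$. Call their densities $\varphi_t^U$. On $\mathcal E_0$, the map $Z$ is $C^1$ and is determined by $(\mathcal F,U)$. For measurable $W\ge0$, the area formula that underlies the Kac–Rice method (Azaïs and Wschebor 2009) gives

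$$E\Big[\sum_{p:Z(p)=\zeta}W(p)\,\Big|\,\mathcal F,U\Big]=\int W(p)\,|\det Z'(p)|\prod_t\varphi_t^U(Z_t(p))\,dp.$$

Let $\delta\to0$ dominate the null sequences in Lemmas 2(c) and 3. Take $W$ to be the right side of (8), restricted to those $p$ with $|Q(p)|^2\le\omega\ell^2G$ and $\chi_t'(p_t)\ge-\delta$ for all $t$. On $\mathcal E$, every local solution meets these restrictions.

For such $p$, the vector $Z(p)$ differs from the mean of $\zeta$ by $\tau^0Q(p)$, and from $\chi(p)$ by $o(\sqrt{G/\omega})$. Replacing $Z(p)$ by $\chi(p)$ in the normal density thus costs a factor $e^{o(G/\ell)}=e^{o(\Gamma)}$. By Lemma 2(c), the left side of (7) is at most

$$e^{o(1+\Gamma)}\int\big(\tfrac12+o(1)\big)^{|R|}\prod_tj_t(p_t)\;E\Big[1_{\mathcal E_0}e^{2|Y(p)|^2/\epsilon^2}\prod_t\varphi_t^U(\chi_t(p_t))\,\Big|\,\mathcal F\Big]dp, \tag{9}$$

where $j_t(x)=\chi_t'(x)_++2\delta\gamma_t^2\,1\{|x|\le c/\gamma_t\}$.

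*Step 3: averaging over $U$.* Fix $p$, so that $R$ is $\mathcal F$-measurable. For $t\in R$, the value $\chi_t(p_t)$ is bounded, and hence

$$\varphi_t^U(\chi_t(p_t))\le\sup\varphi_t^U\le(1+o(1))\,\varphi_t(\chi_t(p_t)).$$

By Lemma 2(a), we may replace $1_{\mathcal E_0}$ by the indicator that $|\Delta(p^R)-\Delta^0|^2\le CG$ and $G=o(N)$. Neither this indicator nor $\Delta(p^R)$ depends on $(z_t)_{t\in R}$.

Given the other rows, the entries of $Y(p)$ are then independent normal variables with mean and variance $o(1)$. Integrating out $(z_t)_{t\in R}$ therefore bounds the exponential by $(1+o(1))^{|R|}$. The remaining factors $\varphi_t^U$ are conditionally independent, with means $\varphi_t$. Thus (9) is at most

$$e^{o(1+\Gamma)}\prod_{t\in H}\int v_t(\chi_t(x))\,j_t(x)\,\varphi_t(\chi_t(x))\,dx,$$

where $v_t(h)=\frac12+o(1)$ if $(\gamma_t,h)\in\mathcal A_L$, and $v_t(h)=1$ otherwise.

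*Step 4: the one-dimensional integrals.* The second term of $j_t$ contributes at most $C\delta\gamma_t/\ell$. In the first term, substitute $h=\chi_t(x)$. Almost every $h$ has two preimages with $\chi_t'>0$ if $(\gamma_t,h)\in\mathcal A$, and one otherwise. On $\mathcal A_L$, the weight $v_t$ cancels the doubling up to a factor $1+o(1)$. By (2), each integral is therefore at most

$$1+C\,\frac{\gamma_t}{\ell}\big(o(1)+1\{\gamma_t>L\}\big).$$

Since $\gamma_t\le\gamma_t^2$ and $\gamma_t1\{\gamma_t>L\}\le\gamma_t^2/L$, taking the product proves (7).

### A.7. Proofs of Theorem 1 and Corollary 1

*Part 2.* By (6) and Lemma 4, $\log_2\mathcal N\ge(\Pi(S)-o_P(1))\Lambda$. Since $\mathcal A$ is open, $\Pi(S)$ can be taken arbitrarily close to one. By (7) and Markov's inequality, with probability tending to one,

$$\ln\mathcal N\le n(S^+)\ln2+C\Gamma/L+o(1+\Gamma)+\sqrt\Lambda.$$

Now use Lemma 4 and $E\Gamma=O(\Lambda)$, and let $L\to\infty$ and $\epsilon\to0$.

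*Part 1.* Here $k=0$ with probability tending to one, so (6) becomes $\mathcal N\ge2^{n(S)}$. Fix a small $\alpha>0$. Choose $S$ with $\Pi(S)\ge1-\alpha$. Then choose $L$ so large that $S\subset\mathcal A_L$ and $\limsup P(C\Gamma/L>\alpha)\le\alpha$. Finally choose $\epsilon$ so that $\Pi(S^+\setminus S)\le2\alpha$.

Let $\mathcal G$ be the part of $\mathcal E$ on which $n(S^+)=n(S)$, $\mathcal N\ge2^{n(S)}$ and $C\Gamma/L\le\alpha$. Then $P(\mathcal G)\ge1-O(\alpha)-o(1)$, and (7) gives

$$E\big[(\mathcal N2^{-n(S)}-1)1_{\mathcal G}\big]\le O(\alpha)+o(1).$$

The integrand is nonnegative, and it is at least $2^{-n(S)}$ when it is nonzero. For every integer $j\ge1$, therefore,

$$\limsup P(\mathcal N\ne2^{n(S)})\le2^jO(\alpha)+\Lambda_0/j.$$

By Lemma 4, $n(S)$ is asymptotically Poisson with mean $\Pi(S)\Lambda_0$. Let $\alpha\to0$ and then $j\to\infty$. ∎

*Corollary 1.* At a fixed positive limiting ratio, $\Lambda\to\infty$. If the corollary failed, we could select pairs $(N_j,T_j)$ with $N_j/T_j\to0$ and $\Lambda\to\infty$ along which the stated probability exceeds $\epsilon$. This contradicts part 2. ∎

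### A.8. Proof of Proposition 1

Work on $\mathcal E$, and take two local solutions with vectors $d$ and $\tilde d$. The distance between their weights is $|b'/\tau-\tilde b'/\tilde\tau|$. By Lemmas 1(a) and 2(a),

$$\sqrt{aT}\,\big|b'/\tau-\tilde b'/\tilde\tau\big|=(1+o(1))|d-\tilde d|+o(\sqrt\Gamma).$$

The upper bound follows from $|d-\tilde d|^2\le CG=o(N)$.

For the lower bound, fix $S$ with $\Pi(S)>1/2$. Take the two solutions that Section A.5 builds from opposite choices at every date of $\mathcal S$. On $S$, the two wells are at least a fixed distance $c_2>0$ apart, so

$$|p-\tilde p|^2\ge c_2^2\,(n(S)-2k).$$

By (5), $d-\tilde d=-(p-\tilde p)+o_P(\sqrt\Lambda)$. Lemma 4 completes the proof. ∎
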